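\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\LC{\mathcal L}
\def\G{\mathcal G}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\def\qed{\hfill$\Box$}

\begin{document}

\begin{center}
{\sc \Large Honest error bounds without mixing conditions for zero-mean log-concave time series}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A confidence set for the law of a time series cannot be both valid and consistent for all ergodic processes. We show that it can for zero-mean stationary processes whose finite-dimensional distributions are log-concave. This nonparametric class contains all zero-mean stationary Gaussian processes and involves no mixing condition. We prove that in this class the autocovariances control the ergodic theorem, and that the sample autocovariances certify its speed. The result is a confidence ball for the whole law, valid at every sample size, which shrinks for every ergodic member. Its size is optimal up to logarithmic factors at every Gaussian process with a spectral density bounded away from zero. It yields error bounds for nonlinear predictors with a fixed number of lags, and a consistent two-sample test.

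Stopping rules behave differently. Over all zero-mean ergodic Gaussian processes, the risk of a given finite linear predictor can be estimated to a prescribed accuracy, with a prescribed error probability below $1/3$, if and only if its error filter vanishes at both $1$ and $-1$.
\end{abstract}

\section{Introduction}

The asymptotic theory of nonparametric forecasting needs very few assumptions. Let $Z_t=(X_t,Y_t)\in\R^p$ be a stationary process, where $Y_t$ is the real quantity to be predicted and $X_t\in\R^{p-1}$ is side information, absent if $p=1$. Write $Z_s^t=(Z_s,\ldots,Z_t)$. A strategy $g=\{g_t\}$ is judged by its normalized cumulative error
\[
L_n(g)=\frac1n\sum_{t=1}^n\big(g_t(X_1^t,Y_1^{t-1})-Y_t\big)^2 .
\]
For ergodic processes, the best possible limit is the error $L^*$ of the conditional mean given the infinite past (Algoet \cite{Algoet}). Building on Gy\"orfi and Lugosi \cite{GL}, Biau, Bleakley, Gy\"orfi and Ottucs\'ak \cite{BBGO} reach this limit with mixtures of kernel and other experts under a fourth moment condition. They also give a simpler strategy for zero-mean Gaussian processes, and compare all these methods with ARMA forecasts on two economic series.

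Such theorems say nothing at a given sample size. They do not tell how far a fitted expert is from the best predictor with the same inputs, or whether an observed difference between two forecasters will persist. This cannot be repaired in general. The ergodic theorem has no rate (Krengel \cite{Krengel}), and one cannot even decide, in the limit, whether two ergodic samples have the same law (Ryabko \cite{Ryabko10}).

The usual remedy is to restrict the dependence. Finite-sample bounds then contain mixing coefficients which the user does not know (see Bosq \cite{Bosq}). Khaleghi and Lugosi \cite{KL} estimate mixing properties from the data, with asymptotic guarantees. Self-normalized intervals (Shao \cite{Shao}; Bai, Taqqu and Zhang \cite{BTZ}) avoid the coefficients, but are valid only in the limit, for each fixed process obeying a suitable limit theorem. Fully empirical bounds are known for reversible Markov chains on a finite set (Hsu, Kontorovich and Szepesv\'ari \cite{HKS}). In the other direction, P\"otscher \cite{Potscher} shows that some parameters, such as the spectral density at zero, admit no useful confidence sets even in Gaussian models.

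We ask for a guarantee that holds at every $n$ and becomes exact under ergodicity alone. Let $\rho$ be a metric on stationary laws for the weak convergence of finite-dimensional distributions; it is specified in Section \ref{s:ball}. A {\it confidence procedure} assigns to $Z_1^n$ a set $B_n$ of stationary laws, the events $\{Q\in B_n\}$ being measurable.

\begin{defi}
A confidence procedure is honest at level $\alpha\in(0,1)$ for a class $\mathcal C$ if
\[
P\{P\in B_n\}\ge1-\alpha\qquad\mbox{for all $P\in\mathcal C$ and all $n\ge1$}.
\]
It is consistent at $P$ if $\sup_{Q\in B_n}\rho(P,Q)\to0$ almost surely under $P$.
\end{defi}

Our aim is to show that a shape constraint can take the place of all assumptions on the speed of mixing. Let $\LC$ be the class of zero-mean stationary processes such that $Z_1^n$ has a log-concave distribution for every $n$. This means that, on the affine hull of its support, $Z_1^n$ has a density $e^{-H}$ with $H$ convex and possibly infinite. Bobkov and Madiman \cite{BM} proved a Shannon--McMillan--Breiman theorem for processes with log-concave marginals. We know of no earlier procedure that is honest for this class and consistent at all its ergodic members, even if the class is cut down to the Gaussian processes.

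In Section \ref{s:erg} we bound the variance of ergodic averages in $\LC$ by the autocovariances. The tools are the Poincar\'e inequalities of Lee and Vempala \cite{LV} and Klartag \cite{Klartag}. Section \ref{s:ball} contains the main result, an honest procedure that is consistent at every ergodic member of $\LC$. It is applied to prediction in Section \ref{s:pred} and to testing in Section \ref{s:test}. In Section \ref{s:gauss} we turn to Gaussian processes, give a nearly matching lower bound, and determine which linear predictors can be evaluated by a stopping rule. Section 3 discusses examples and the role of each assumption, and Section 4 contains the proofs.

\section{Honest error bounds}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Hilbert--Schmidt norm of a matrix. The letter $C$ stands for universal constants, which may change from line to line.

\subsection{The ergodic theorem for log-concave processes}\label{s:erg}

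Let $\Gamma_j=\E\{Z_jZ_0^T\}$, let $\Sigma_n$ be the covariance matrix of $Z_1^n$, and set
\[
V_n=\frac{\|\Sigma_n\|^2}{n^2}=\frac1n\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\|\Gamma_j\|^2 .
\]
By Wiener's lemma, $V_n\to0$ if and only if the spectral measure has no atoms. For a function $f$ on $\R^{pk}$, put
\[
A_n(f)=\frac1n\sum_{t=1}^nf(Z_t^{t+k-1}).
\]

\begin{theo}\label{t:var}
Let the process belong to $\LC$ and let $1\le k\le n$.
\begin{itemize}
\item[(a)] If $f$ is $1$-Lipschitz, then $\Var A_n(f)\le Ck\sqrt{V_n}$.
\item[(b)] Suppose that $f$ is of class $C^2$ and its Hessian has operator norm at most $1$ everywhere. With $b=\E\nabla f(Z_1^k)$,
\[
\Var A_n\big(f-\langle b,\cdot\rangle\big)\le Ck^2\,V_n\log^2(2pn).
\]
\end{itemize}
\end{theo}

Part (b) is a counterpart of the reduction principles of Taqqu \cite{Taqqu} for Gaussian processes and of Ho and Hsing \cite{HH} for moving averages. Here no representation by independent variables is assumed. Part (a) is cruder, but the absence of a factor $\log n$ makes it useful however slowly $V_n$ decreases. In particular, the Gaussian criteria of Maruyama \cite{Maruyama} and Grenander \cite{Grenander} extend to all of $\LC$.

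\begin{cor}\label{c:erg}
For a process in $\LC$, ergodicity, weak mixing and the condition $V_n\to0$ are equivalent. The process is mixing, in the sense of ergodic theory, if and only if $\Gamma_j\to0$.
\end{cor}

\subsection{A confidence ball for the law}\label{s:ball}

Let $\varphi_k^P$ be the characteristic function of $Z_1^k$ under $P$. Let $\pi_k$ be the Student distribution on $\R^{pk}$ with density proportional to $(1+pk\|u\|^2)^{-(pk+5)/2}$. It satisfies $\int\|u\|^4d\pi_k\le1$. We use the metric
\[
\rho(P,Q)=\Big(\sum_{k\ge1}2^{-k}\int|\varphi_k^P-\varphi_k^Q|^2d\pi_k\Big)^{1/2}.
\]
It is built from kernel distances of the type studied in \cite{SGFSL}, and it metrizes the weak convergence of all finite-dimensional distributions.

The center of the ball is the empirical law $\widehat P_n$. To form it, subtract the sample mean $\bar Z_n$ from $Z_1,\ldots,Z_n$, repeat the resulting string periodically, and shift it by a uniform random amount. The radius is computed from the uncentered sample autocovariances at {\it all} lags:
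\[
\widehat\Gamma_j=\widehat\Gamma_{-j}^T=\frac1n\sum_{t=1}^{n-j}Z_{t+j}Z_t^T\quad(0\le j<n),
\qquad
\widehat V_n=\frac1n\sum_{|j|<n}\|\widehat\Gamma_j\|^2 .
\]
With $\omega_n(v)=\min\{v^{1/4},\sqrt v\,\log(2pn)\}$, define
\[
r_n=C_0\,\alpha^{-5/2}\Big(\omega_n(\widehat V_n)+\frac1n\Big)
\]
and
\begin{equation}\label{e:ball}
B_n=\big\{Q\in\LC:\ \rho(\widehat P_n,Q)\le r_n+\rho(\widehat P_n,\LC)\big\}.
\end{equation}
The last term only serves to keep $B_n$ nonempty.

\begin{theo}\label{t:main}
There is a universal constant $C_0$ such that, for every $\alpha\in(0,1)$, the procedure (\ref{e:ball}) has the following properties.
\begin{itemize}
\item[(a)] It is honest at level $\alpha$ for $\LC$. In fact $P\{\rho(\widehat P_n,P)\le r_n\}\ge1-\alpha$ for all $P\in\LC$ and all $n$.
\item[(b)] It is consistent at every ergodic $P\in\LC$.
\item[(c)] For all $P\in\LC$ and all $n$,
\[
\E\sup_{Q\in B_n}\rho(P,Q)\le C\alpha^{-5/2}\Big(\sqrt{pV_n}\,\log(2pn)+\frac1n\Big).
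\]
\end{itemize}
\end{theo}

Log-concavity is used twice. By Theorem \ref{t:var}, averages can converge slowly only if some narrow frequency bands carry much of the variance. The Fourier coefficients in those bands are log-concave, and so are unlikely to be much smaller than their standard deviations. Slow convergence therefore shows in the sample.

\begin{rem}
The constant $C_0$ inherits the universal constants of \cite{Klartag,LV}. We do not evaluate it, and do not claim that the ball is small at practical sample sizes. Suprema over $B_n$ are always bounded through measurable majorants, and may be read with outer expectations.
\end{rem}

\subsection{Prediction with a certified error}\label{s:pred}

Fix a number of lags $k$ and let $U=(X_{-k}^0,Y_{-k}^{-1})$. For a measurable predictor $h$, define
\[
L_P(h)=\E_P(h(U)-Y_0)^2,\qquad L_k^*(P)=\inf_hL_P(h),\qquad \Delta_P(h)=L_P(h)-L_k^*(P).
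\]
If $P$ is ergodic, $L_P(h)$ is the limiting normalized cumulative error of $h$. Thus $\Delta_P(h)$ is what $h$ loses against the best nonlinear predictor with the same inputs. The data provide the bound
\[
\widehat\Delta_n(h)=\sup_{Q\in B_n}\Delta_Q(h).
\]
Let $\mathcal H_M$ be the set of all measurable $h$ with $|h(u)|\le M(1+\|u\|)$.

\begin{theo}\label{t:pred}
Let $P\in\LC$.
\begin{itemize}
\item[(a)] For each $n$, with probability at least $1-\alpha$, the inequality $\Delta_P(h)\le\widehat\Delta_n(h)$ holds for all $k$ and all $h$ simultaneously.
\item[(b)] Fix $k$ and put $D=p(k+1)$. If $P$ is ergodic and $\Sigma_{k+1}$ is nonsingular, then
\[
\sup_{M\ge1}\ \sup_{h\in\mathcal H_M}M^{-2}\,|\widehat\Delta_n(h)-\Delta_P(h)|
\]
tends to $0$ almost surely, and is $O_P\big((V_n\log^2n)^{1/(D+8)}\big)$.
\end{itemize}
\end{theo}

There is no condition on the smoothness of $h$ or on the way it was fitted. For instance, $h$ may be one of the truncated kernel or nearest neighbor experts of \cite{BBGO}, trained on the same sample. We do not claim that the exponent in (b) is optimal.

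\subsection{Two tests}\label{s:test}

The discrimination problem shown to be unsolvable in \cite{Ryabko10} has a solution in $\LC$, by a rule with no unspecified constant. Moreover, membership of $\LC$ can itself be tested.

\begin{cor}\label{c:test}
\begin{itemize}
\item[(a)] Consider two samples of size $n$ from ergodic laws $P,P'\in\LC$, with any dependence between the samples. Declare that $P\ne P'$ when
\[
\rho(\widehat P_n,\widehat P'_n)>\big(\widehat V_n+\widehat V'_n+1/n\big)^{1/5}.
\]
The probability of a wrong answer tends to $0$, whether or not $P=P'$.
\item[(b)] The test which rejects $\LC$ when $\rho(\widehat P_n,\LC)>r_n$ has level $\alpha$ for every $n$. Under any zero-mean, finite-variance, stationary ergodic law outside $\LC$ whose spectral measure has no atoms, it almost surely rejects for all large $n$.
\end{itemize}
\end{cor}

\subsection{Gaussian processes}\label{s:gauss}

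In this section $p=1$, and $\G\subset\LC$ is the class of zero-mean stationary ergodic Gaussian processes. This is the class considered in Section 2.5 of \cite{BBGO} and by Gy\"orfi and Sancetta \cite{GS}. Their question on pointwise convergence of forecasts is a different one and is not treated here.

We first show that $\sqrt{V_n}$ is the right size for the ball, process by process.

\begin{theo}\label{t:lower}
Let $P\in\G$ have a spectral measure that dominates a positive multiple of Lebesgue measure. There is $c_P>0$ such that every procedure which is honest for $\G$ at a level $\alpha\le1/4$ satisfies, for all $n\ge2$,
\[
P\Big\{\sup_{Q\in B_n}\rho(P,Q)\ge c_P\sqrt{V_n/\log n}\Big\}\ge\frac12 .
\]
\end{theo}

At each such process, the bound in Theorem \ref{t:main}(c) is thus within a factor $O(\log^{3/2}n)$ of the best size attainable under the Gaussian assumption.

Since the ball is valid for every $n$ and shrinks almost surely, one may try to observe until it is small enough, in the spirit of Stein's fixed-width intervals \cite{Stein}. Consider a given linear predictor, with error filter and risk
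\[
\psi(z)=1-\sum_{j=1}^kc_jz^j,\qquad L_\psi=\E\Big(Y_0-\sum_{j=1}^kc_jY_{-j}\Big)^2 .
\]
A {\it $(\delta,\alpha)$-rule} is a stopping time $\tau$, together with an estimate $\widehat L$ based on $Y_1^\tau$, such that
\[
P\big\{\tau<\infty,\ |\widehat L-L_\psi|\le\delta\big\}\ge1-\alpha\qquad\mbox{for all }P\in\G .
\]

\begin{theo}\label{t:stop}
Let $\delta>0$ and $0<\alpha<1/3$. A $(\delta,\alpha)$-rule exists if and only if
\[
\psi(1)=\psi(-1)=0 .
\]
In that case it can be chosen to stop almost surely under every $P\in\G$.
\end{theo}

So a stopping rule can evaluate the forecast ``$Y_t$ will equal $Y_{t-2}$'', but not the forecast ``$Y_t$ will equal $Y_{t-1}$'', and it cannot estimate the variance. The reason lies in the dimension of the Fourier coefficients. As $n$ grows, the normalized coefficient at a fixed frequency moves like a Brownian motion run backwards. At frequencies $0$ and $\pi$ this motion is real and may cross zero, which hides a large slow component for a while. At other frequencies it is planar and misses the origin.

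\section{Examples and analyses}

The class $\LC$ is closed under linear filtering, sums of independent processes and weak limits. Besides the Gaussian processes, it contains every linear process $\sum_{j\in\mathbb Z}a_j\xi_{t-j}$ with $\sum a_j^2<\infty$ and i.i.d.\ centered log-concave innovations, such as uniform, Laplace, logistic or centered exponential ones. No causality or invertibility is needed, and the best predictor of such a process may be nonlinear (Rosenblatt \cite{Rosenblatt}). The class also contains every weak limit of cyclic Gibbs densities proportional to $\exp(-\sum_tH(z_t,\ldots,z_{t+k}))$, with $H$ convex and even.

If $\sum_j\|\Gamma_j\|^2<\infty$, the ball has size $O_P(n^{-1/2}\log n)$. This covers band-limited processes with a bounded spectral density, which are not strongly mixing. If $\|\Gamma_j\|$ is of order $j^{-\gamma}$ with $0<\gamma<1/2$, the size is $O_P(n^{-\gamma}\log n)$. The procedure is not told which case holds, and it remains consistent for singular continuous spectra.

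To see what the assumptions do, we use a mixture argument of the kind found in Ryabko \cite{Ryabko12}. Let $S=\int P_\lambda\,w(d\lambda)$ be a mixture of stationary laws $P_\lambda\neq S$. Suppose that a class $\mathcal C$ contains laws $Q_n\to S$ such that the total variation distance between the laws of $Z_1^n$ under $Q_n$ and $S$ tends to $0$. Then no honest procedure for $\mathcal C$ is consistent at every $P_\lambda$. Indeed, consistency gives $P_\lambda\{Q_n\in B_n\}\to0$. By dominated convergence $S\{Q_n\in B_n\}\to0$, and so $Q_n\{Q_n\in B_n\}\to0$. This has three consequences.

\begin{itemize}
\item {\it Ergodicity is not enough.} Let $S$ be the Student process $Y_t=\xi_t/\sqrt{\chi^2_\nu/\nu}$, with $\nu>2$, i.i.d.\ standard normal $\xi_t$ and one independent common denominator. It is a mixture of Gaussian white noises. Ergodic laws $Q_n$ are obtained by redrawing the denominator with probability $n^{-2}$ at each step.
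\item {\it Log-concavity cannot be relaxed in Borell's scale} \cite{Borell}, in which it is the case $s=0$ of $s$-concavity. The marginals of the Student process are $(-1/\nu)$-concave, and $\nu$ is arbitrarily large. This process is uncorrelated and not ergodic. Taking $Q_n=S$, we see that both Corollary \ref{c:erg} and Theorem \ref{t:main} fail for every $s<0$.
\item {\it The mean must be known.} Let $P_\lambda$ be i.i.d.\ $N(\lambda,1)$ with $\lambda$ standard normal, and let $Q_n$ be white noise plus a very slow Gaussian AR(1) process of unit variance. When the mean is unknown, our results still apply to the differences $Z_t-Z_{t-1}$.
\end{itemize}

Finally, $L_k^*$ cannot be replaced by $L^*$ in Theorem \ref{t:pred}. The first $n$ values of the stationary Gaussian process $Y_t=cY_{t-n}+\sqrt{1-c^2}\,\xi_t$ are i.i.d.\ standard normal for every $|c|<1$, whereas $L^*=1-c^2$.

\section{Proofs}

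We rely on two lemmas from the literature. The first is usually stated for nondegenerate laws, and part (b) for identity covariance. The form below follows by restricting to the range of $A$ and changing variables linearly.

\begin{lem}\label{l:kls}
Let $\xi$ be a zero-mean log-concave vector in $\R^m$ with covariance matrix $A$.
\begin{itemize}
\item[(a)] {\rm (Lee and Vempala \cite{LV})} If $F$ is $\ell$-Lipschitz, then $\Var F(\xi)\le C\|A\|\,\ell^2$.
\item[(b)] {\rm (Klartag \cite{Klartag})} If $F$ is of class $C^1$ and $F(\xi)$ is square integrable, then
\[
\Var F(\xi)\le C\log(m+1)\,\E\langle A\nabla F(\xi),\nabla F(\xi)\rangle .
\]
\end{itemize}
\end{lem}

\begin{lem}\label{l:lc}
\begin{itemize}
\item[(a)] {\rm (Borell \cite{Borell})} Log-concave laws have convex support, and are preserved by linear maps, products and weak limits. They satisfy $\E\|\xi\|^4\le C(\E\|\xi\|^2)^2$. A tight family of them has uniformly exponential tails, so weak convergence implies convergence of moments.
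\item[(b)] {\rm (Lov\'asz and Vempala \cite{LoV})} A log-concave density on $\R$ with unit variance is bounded by $1$.
\item[(c)] {\rm (Kim and Samworth \cite{KS})} There are $a_m,b_m>0$ such that every log-concave density on $\R^m$ with zero mean and identity covariance is bounded by $e^{b_m-a_m\|z\|}$.
\end{itemize}
\end{lem}

\subsection{Proof of Theorem \ref{t:var} and Corollary \ref{c:erg}}

If $Z'$ is an independent copy of $Z$, then $\|\Sigma_n\|^2=\E(\sum_{t\le n}\langle Z_t,Z'_t\rangle)^2$. Hence $\|\Sigma_n\|$ is subadditive. It is also nondecreasing, so
\begin{equation}\label{e:double}
\|\Sigma_N\|\le2\|\Sigma_n\|=2n\sqrt{V_n}\qquad\mbox{for }N\le2n .
\end{equation}

\noindent{\bf Proof of Theorem \ref{t:var}.} Put $N=n+k-1$ and view the averages as functions of $Z_1^N$. Each coordinate occurs in at most $k$ of their terms.

In case (a), the Cauchy--Schwarz inequality shows that $A_n(f)$ is $\sqrt{k/n}$-Lipschitz. The claim follows from Lemma \ref{l:kls}(a) and (\ref{e:double}).

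In case (b), let $F=A_n(f-\langle b,\cdot\rangle)$. Then $\E\nabla F=0$, and the Hessian $H$ of $F$ has operator norm at most $k/n$. We apply the Poincar\'e inequality twice, a device familiar from higher order concentration \cite{AW}. Let $\kappa=C\log(2pn)$ and $G=\E\{\nabla F\,\nabla F^T\}$. Lemma \ref{l:kls}(b), applied to $\langle v,\nabla F\rangle$, gives
\[
v^TGv\le\kappa\,v^T\E\{H\Sigma_NH\}v\qquad\mbox{for every }v .
\]
The Hilbert--Schmidt norm is monotone on positive semidefinite matrices, so $\|G\|\le\kappa(k/n)^2\|\Sigma_N\|$. A second application yields
\[
\Var F\le\kappa\tr(\Sigma_NG)\le\kappa^2(k/n)^2\|\Sigma_N\|^2\le4\kappa^2k^2V_n .
\]
\qed

\medskip
\noindent{\bf Proof of Corollary \ref{c:erg}.} Lipschitz functions of finitely many coordinates are dense in $L^2$. If $V_n\to0$, their ergodic averages converge to constants by Theorem \ref{t:var}(a), so the process is ergodic. The same argument applies to the pair $(Z,Z')$, which proves weak mixing.

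If $V_n\not\to0$, the spectral measure has an atom at some $\theta$. Then $n^{-1}\sum_{t\le n}Z_te^{-it\theta}$ converges in $L^2$ to a vector $\xi$ with $\E\|\xi\|^2>0$. This vector is log-concave with mean zero, so its support contains $0$. Thus $\|\xi\|$ is not constant. As it is shift invariant, the process is not ergodic.

Mixing clearly implies $\Gamma_j\to0$. Conversely, suppose that $\Gamma_j\to0$ and that the process is not mixing. Then there are $g\in L^2$, $c>0$ and a $1$-Lipschitz $f$ such that $\Cov(g,f(Z_t^{t+k-1}))\ge c$ for infinitely many $t$. Choose $m$ such times, so far apart that the joint covariance matrix of the $m$ blocks has squared norm at most $m\|\Sigma_k\|^2+1$. The average $F_m$ of $f$ over these blocks is $m^{-1/2}$-Lipschitz. Lemma \ref{l:kls}(a) gives $\Var F_m\to0$, which contradicts $\Cov(g,F_m)\ge c$. \qed

\subsection{Proof of Theorem \ref{t:main} and Corollary \ref{c:test}}

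The next lemma shows that $\widehat V_n$ rarely underestimates $V_n$ by much. Part (c) is the van der Corput argument for the uniform Wiener--Wintner theorem of Bourgain \cite{Bourgain}. Let
\[
M_n=\max_\theta\Big\|\frac1n\sum_{t=1}^nZ_te^{-it\theta}\Big\| .
\]

\begin{lem}\label{l:vhat}
\begin{itemize}
\item[(a)] In $\LC$, $\PP\{V_n>(8/\beta)^4\widehat V_n\}\le\beta$ for every $\beta\in(0,1)$.
\item[(b)] In $\LC$, $\E\widehat V_n\le CpV_n$.
\item[(c)] For every zero-mean, finite-variance, stationary ergodic process with $V_n\to0$, both $M_n$ and $\widehat V_n$ tend to $0$ almost surely.
\end{itemize}
\end{lem}

\noindent{\bf Proof.} Let $J(\theta)=n^{-1/2}\sum_{t\le n}Z_te^{-it\theta}$ and $g=\E\|J\|^2$. Integrals are taken against $d\theta/2\pi$. Since $JJ^*=\sum_j\widehat\Gamma_je^{-ij\theta}$, Parseval's identity gives
\[
\int\|J\|^4=n\widehat V_n,\qquad \int\|\E JJ^*\|^2=\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)^2\|\Gamma_j\|^2 .
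\]
The last sum is at most $nV_n$. To bound it below, let $m=\lceil n/2\rceil$. For $0\le j<m$ we have $(n-j)^2/n\ge n-2j\ge m-j$. The sum is therefore at least $\|\Sigma_m\|^2/n$, which is at least $nV_n/4$ by (\ref{e:double}). Also $g=\tr\E JJ^*$ lies between $\|\E JJ^*\|$ and $\sqrt p\,\|\E JJ^*\|$. Hence
\begin{equation}\label{e:g}
\frac{nV_n}4\le\int g^2\le pnV_n .
\end{equation}
Since $\E\|J\|^4\le Cg^2$, this proves (b).

For (a), assume $V_n>0$ and consider $q=\int g\,\|J\|^2$. This is a nonnegative quadratic form in $Z_1^n$, with $\E q=\int g^2$. Almost surely $q=\sum_i\xi_i^2$, where the $\xi_i$ are linear forms with variances $\sigma_i^2>0$. Call $i$ bad if $\xi_i^2<2\eps\sigma_i^2$. By Lemma \ref{l:lc}(b), this has probability at most $2\sqrt{2\eps}$. If $q<\eps\,\E q$, the bad indices carry more than half of $\sum\sigma_i^2$. By Markov's inequality,
\[
\PP\{q<\eps\,\E q\}\le4\sqrt{2\eps}.
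\]
Outside this event, the Cauchy--Schwarz inequality gives $\int\|J\|^4\ge\eps^2\int g^2$, and so $\widehat V_n\ge\eps^2V_n/4$ by (\ref{e:g}). Take $\eps=\beta^2/32$.

For (c), van der Corput's inequality gives, for $1\le m\le n$,
\[
M_n^2\le\frac{n+m}{nm}\sum_{|j|<m}|\tr\widehat\Gamma_j| .
\]
By the ergodic theorem, $\limsup_n M_n^2\le m^{-1}\sum_{|j|<m}|\tr\Gamma_j|\le\sqrt{8pV_{2m}}$ almost surely. Letting $m\to\infty$ shows that $M_n\to0$. Finally,
\[
\widehat V_n\le M_n^2\int\|J\|^2=M_n^2\tr\widehat\Gamma_0\to0 .
\]
\qed

\begin{lem}\label{l:risk}
For every $P\in\LC$, $\ \E\rho(\widehat P_n,P)^2\le C\big(\omega_n(V_n)^2+n^{-2}\big)$.
\end{lem}

\noindent{\bf Proof.} Fix $k$ and $u=(u_1,\ldots,u_k)\in\R^{pk}$. Let $\varphi$ and $\widehat\varphi$ be the values at $u$ of $\varphi_k^P$ and $\varphi_k^{\widehat P_n}$. It suffices to prove
\begin{equation}\label{e:cf}
\E|\widehat\varphi-\varphi|^2\le Ck^3(1+\|u\|^4)\big(\omega_n(V_n)^2+n^{-2}\big).
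\end{equation}
This is trivial for $k>n$, so let $k\le n$. Put $A=A_n(e^{i\langle u,\cdot\rangle})$ and $\zeta=\langle u_1+\cdots+u_k,\bar Z_n\rangle$. The periodic extension affects fewer than $k$ terms, whence
\[
|\widehat\varphi-\varphi|\le|A-e^{i\zeta}\varphi|+2k/n .
\]
Moreover, $\E\zeta^2\le k\|u\|^2\|\Sigma_n\|/n=k\|u\|^2\sqrt{V_n}$.

We bound $|A-e^{i\zeta}\varphi|$ in two ways. First, it is at most $|A-\varphi|+|\zeta|$. By Theorem \ref{t:var}(a), its second moment is therefore at most $Ck\|u\|^2\sqrt{V_n}$.

Second, with $\zeta'=A_n(\langle u,\cdot\rangle)$,
\[
|A-e^{i\zeta}\varphi|\le|A-\varphi-i\varphi\zeta'|+|\zeta'-\zeta|+\zeta^2/2 .
\]
The expected gradient of $e^{i\langle u,\cdot\rangle}$ is $i\varphi u$. So Theorem \ref{t:var}(b), applied to real and imaginary parts, bounds the second moment of the first term by $Ck^2\|u\|^4V_n\log^2(2pn)$. Next,
\[
\zeta'-\zeta=\frac1n\sum_{j=1}^k\sum_{t=1}^{j-1}\langle u_j,Z_{n+t}-Z_t\rangle .
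\]
Since $V_n\ge\|\Gamma_0\|^2/n$, we get
\[
\E(\zeta'-\zeta)^2\le4k^3\|u\|^2\|\Gamma_0\|/n^2\le4k^3\|u\|^2(V_n+n^{-2}).
\]
Lastly, $\E\zeta^4\le Ck^2\|u\|^4V_n$ by Lemma \ref{l:lc}(a). The better of the two bounds gives (\ref{e:cf}). \qed

\medskip
\noindent{\bf Proof of Theorem \ref{t:main}.} By Lemma \ref{l:risk} and Markov's inequality,
\[
\rho(\widehat P_n,P)\le C\alpha^{-1/2}\big(\omega_n(V_n)+1/n\big)
\]
with probability at least $1-\alpha/2$. By Lemma \ref{l:vhat}(a), $\omega_n(V_n)\le(16/\alpha)^2\omega_n(\widehat V_n)$ with probability at least $1-\alpha/2$. This proves (a).

For $P\in\LC$, the triangle inequality gives
\[
\sup_{Q\in B_n}\rho(P,Q)\le r_n+2\rho(\widehat P_n,P).
\]
Part (c) now follows from Lemma \ref{l:vhat}(b), Lemma \ref{l:risk} and Jensen's inequality. For every zero-mean ergodic $P$, the ergodic theorem, Fubini's theorem and dominated convergence show that $\rho(\widehat P_n,P)\to0$ almost surely. If in addition $P\in\LC$, then $r_n\to0$ almost surely by Corollary \ref{c:erg} and Lemma \ref{l:vhat}(c). This proves (b). \qed

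\medskip
\noindent{\bf Proof of Corollary \ref{c:test}.} In (a), $s_n=\widehat V_n+\widehat V_n'+1/n$ tends to $0$ and $\rho(\widehat P_n,\widehat P'_n)$ tends to $\rho(P,P')$, almost surely. This settles the case $P\ne P'$. If $P=P'$, Lemmas \ref{l:risk} and \ref{l:vhat}(a) show that $\rho(\widehat P_n,\widehat P_n')/s_n^{1/4}$ is bounded in probability. Hence $\rho(\widehat P_n,\widehat P_n')/s_n^{1/5}\to0$ in probability.

In (b), the level is given by Theorem \ref{t:main}(a). Under the alternative, $r_n\to0$ by Lemma \ref{l:vhat}(c), while $\rho(\widehat P_n,\LC)\to\rho(P,\LC)$. This limit is positive because $\LC$ is closed, by Lemma \ref{l:lc}(a). \qed

\subsection{Proof of Theorem \ref{t:pred}}

Part (a) holds on the event $\{P\in B_n\}$. For (b), let $K$ denote constants depending only on $P$ and $k$. We show that, for all $Q\in\LC$ with $\rho=\rho(P,Q)>0$ small enough,
\begin{equation}\label{e:holder}
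|\Delta_Q(h)-\Delta_P(h)|\le KM^2\rho^{2/(D+8)}\qquad(M\ge1,\ h\in\mathcal H_M).
\end{equation}
As $B_n$ is nonempty and $V_n\ge\|\Gamma_0\|^2/n$, the claim then follows from Theorem \ref{t:main}(b) and (c).

By Lemma \ref{l:lc}(a), the covariance matrix of $Z_{-k}^0$ under $Q$ is close to the nonsingular matrix $\Sigma_{k+1}$ when $\rho$ is small. By Lemma \ref{l:lc}(c), the densities $f_P,f_Q$ of this vector are then bounded by $Ke^{-a\|z\|}$, with $a>0$ independent of $Q$. A log-concave density $f$ is unimodal on every line, so for each coordinate vector $e_i$,
\[
\int|f(z+se_i)-f(z)|\,dz_i\le2|s|\sup_{z_i}f(z).
\]
Let $\gamma_s$ be the $N(0,s^2I)$ density, with $0<s\le1$. Integrating over the other coordinates, we obtain $\int|f-f*\gamma_s|\le Ks$ for $f=f_P$ and $f=f_Q$. Plancherel's identity and the form of $\pi_{k+1}$ give
\[
\int\big((f_P-f_Q)*\gamma_s\big)^2\le K\rho^2\sup_u\,(1+D\|u\|^2)^{(D+5)/2}e^{-s^2\|u\|^2}\le K\rho^2s^{-(D+5)} .
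\]
Splitting the next integral at $\|z\|=R\ge1$, we find
\[
I:=\int(1+\|z\|)^2|f_P-f_Q|\le KR^2\big(s+R^{D/2}\rho\,s^{-(D+5)/2}\big)+Ke^{-aR/2}.
\]
Choose $s=\rho^{2/(D+7)}$ and $R=(2/a)\log(1/\rho)$. Then $R^2I\le K\rho^{2/(D+8)}$.

For $h\in\mathcal H_M$ we have $|L_P(h)-L_Q(h)|\le4M^2I$. Now let $h$ be the regression function of $Q$, truncated to $[-R,R]$. By orthogonality and Jensen's inequality,
\[
L_Q(h)\le L_k^*(Q)+\E_Q(|Y_0|-R)_+^2\le L_k^*(Q)+K\rho .
\]
Since $h\in\mathcal H_R$, it follows that $L_k^*(P)\le L_k^*(Q)+K\rho+4R^2I$. The same holds with $P$ and $Q$ exchanged, which proves (\ref{e:holder}). \qed

\subsection{Proof of Theorem \ref{t:lower}}

Write $\Gamma_j=\int e^{ijx}\mu(dx)$ and $D_n(x)=n^{-1}\sum_{t=1}^ne^{itx}$. For $0<|x|\le\pi$,
\begin{equation}\label{e:dirichlet}
|D_n(x)-1|\le n|x|,\qquad |D_n(x)|\le\frac1{n|\sin(x/2)|}\le\frac\pi{n|x|}.
\end{equation}
Cut $[0,\pi]$ into $n$ consecutive intervals of length $\pi/n$. Let $I_l$ be the union of the $l$-th interval and its reflection, and put $a_l=\mu(I_l)$. For $x\in I_l$ and $y\in I_{l'}$ we have $|D_n(x-y)|\le C/(1+|l-l'|)$. Therefore, for every spectral measure,
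\begin{equation}\label{e:arcs}
V_n=\iint|D_n(x-y)|^2\mu(dx)\mu(dy)\le CW,\qquad W=\sum_la_l^2 .
\end{equation}

By assumption, $\Sigma_n-cI$ is positive semidefinite for some $c>0$ and all $n$. Let $e(x)=(e^{itx})_{t\le n}$ and
\[
T_l=\Sigma_n^{-1/2}\Big(\int_{I_l}e(x)e(x)^*\mu(dx)\Big)\Sigma_n^{-1/2}.
\]
These matrices are positive semidefinite and sum to the identity. We claim that $\tr T_l\le K\log n$, where $K\ge1$ depends only on $P$.

Let $m=\lceil\log n\rceil$ and fix $\theta\in I_l$. By Taylor's formula, each $e(x)$ with $x\in I_l$ is within distance $\sqrt n\,\pi^m/m!$ of the span $E$ of the $2m$ vectors $(t^je^{\pm it\theta})_{t\le n}$, $0\le j<m$. If $\Pi$ is the orthogonal projection onto $\Sigma_n^{-1/2}E$, then
\[
\tr T_l=\tr(\Pi T_l)+\tr((I-\Pi)T_l)\le2m+c^{-1}\Gamma_0\,n(\pi^m/m!)^2 .
\]
The last term is bounded in $n$, and the claim follows.

Put $\eta=(2KW\log n)^{-1/2}$. Let $Q$ be the zero-mean Gaussian law whose spectral measure equals $(1+\eta a_l)\mu$ on $I_l$. This measure has no atoms, so $Q\in\G$. Under $Q$, the vector $\Sigma_n^{-1/2}Y_1^n$ has covariance $I+T$ with $T=\eta\sum_la_lT_l$. Using $\tr(T_lT_{l'})\ge0$ and $2a_la_{l'}\le a_l^2+a_{l'}^2$, we get
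\[
\|T\|^2\le\eta^2\sum_la_l^2\tr T_l\le\frac12 .
\]
The Kullback--Leibler divergence of $N(0,I+T)$ from $N(0,I)$ is at most $\|T\|^2/4$, since $T$ is positive semidefinite. By Pinsker's inequality, the two laws of $Y_1^n$ are within $1/4$ in total variation. Hence
\[
P\{Q\in B_n\}\ge3/4-\alpha\ge1/2 .
\]
The variance of $Y_0$ under $Q$ is $\Gamma_0+\eta W$, and $\eta W\le\sqrt W\le\Gamma_0$. The term $k=1$ in the definition of $\rho$ thus gives $\rho(P,Q)\ge c'\eta W$, with $c'>0$ depending only on $\Gamma_0$. We conclude by (\ref{e:arcs}). \qed

\subsection{Proof of Theorem \ref{t:stop}}

\noindent{\bf Necessity.} The map $Y_t\mapsto(-1)^tY_t$ preserves $\G$ and exchanges $\psi(z)$ with $\psi(-z)$. So suppose that a rule exists and that $\psi(1)\ne0$. Put $\ell=L_\psi/\psi(1)^2$. This functional is additive over independent zero-mean processes. Fix $\eta\in(0,1)$. By rescaling the data, we obtain a rule $(\tau,\widehat\ell)$ which estimates $\ell$ within $\eta$, with probability at least $1-\alpha$. Set
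\[
E_n=\{\tau=n,\ \widehat\ell\le1+3\eta\},\qquad a=\frac{1+5\eta}{1-\eta},\qquad\beta=\alpha+\eta .
\]

Let $\xi^{(0)}$ be standard Gaussian white noise, and choose $v_0>0$ with $v_0\,\ell(\xi^{(0)})\le\eta$. For $j\ge1$, let $\xi^{(j)}$ be a stationary Gaussian AR(1) process of unit variance, with coefficient so close to $1$ that
\[
|\ell(\xi^{(j)})-1|\le\eta,\qquad \E\big\|(\xi_t^{(j)}-\xi_1^{(j)})_{1\le t\le j}\big\|\le\eta\sqrt{v_0}\,4^{-j}.
\]
Let $\zeta$ be standard normal, and take all these independent. We shall choose weights $v_1,v_2,\ldots\ge0$ with sum at most $1$. For $b\ge0$ and $1\le N\le\infty$, let $P_N^b$ be the law of
\[
Y_t=\sum_{0\le j<N}\sqrt{v_j}\,\xi^{(j)}_t+\sqrt b\,\zeta .
\]
Translating $N(0,v_0I)$ by $x$ changes it by at most $\|x\|/\sqrt{v_0}$ in total variation. Replace $\xi_t^{(j)}$ by $\xi_1^{(j)}$ for all $j\ge n$. Since $E_n$ depends only on $Y_1^n$, we get, for finite $n\le N$,
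\begin{equation}\label{e:freeze}
|P_N^b(E_n)-P_n^{b'}(E_n)|\le\eta2^{-n},\qquad b'=b+\sum_{n\le j<N}v_j .
\end{equation}

The weights are defined by induction. Given $v_1,\ldots,v_{n-1}$ with sum $s_n\le1$, put
\[
v_n=\beta^{-1}P_n^{a-s_n}(E_n).
\]
We must check that $s_{n+1}\le1$. In $P_n^{a-s_n}$, replace $\zeta$ by a unit-variance Gaussian AR(1) process with coefficient close to $1$. The resulting process lies in $\G$ and has $\ell\ge(1-\eta)a=1+5\eta$. The rule fails for it on $E_1\cup\cdots\cup E_n$, so this union has probability at most $\alpha$. Letting the coefficient tend to $1$ gives $\sum_{j\le n}P_n^{a-s_n}(E_j)\le\alpha$. By (\ref{e:freeze}),
\[
\beta s_{n+1}=\sum_{j=1}^nP_j^{a-s_j}(E_j)\le\alpha+\eta=\beta ,
\]
as required.

The law $P_\infty^0$ has a spectral density, so it lies in $\G$. It has $\ell\le1+2\eta$, and therefore $\sum_nP_\infty^0(E_n)\ge1-\alpha$. Let $t_n=\sum_{j\ge n}v_j$, so that $t_n\le a-s_n$. If $v_n=0$, then $E_n$ is a Lebesgue null set and $P_n^{t_n}(E_n)=0$. Otherwise the $N(0,t_n)$ density is at most $\sqrt{a/t_n}$ times the $N(0,a-s_n)$ density, and
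\[
P_n^{t_n}(E_n)\le\sqrt a\,\beta\,\frac{v_n}{\sqrt{t_n}}\le2\sqrt a\,\beta\big(\sqrt{t_n}-\sqrt{t_{n+1}}\big).
\]
Summing over $n$ and using (\ref{e:freeze}), we obtain $1-\alpha\le\eta+2\sqrt a\,\beta$. As $\eta\to0$, this becomes $1-\alpha\le2\alpha$, which contradicts $\alpha<1/3$.

\medskip
\noindent{\bf Sufficiency.} If $\psi(1)=\psi(-1)=0$, then $|\psi(e^{ix})|\le K|\sin x|$ for a known $K$. Consider the residuals
\[
U_t=Y_{t+k}-\sum_{j=1}^kc_jY_{t+k-j}.
\]
They form a process in $\G$, with spectral measure $\nu=|\psi|^2\mu$ of total mass $L_\psi$. Let $M_n$ and $V_n$ now refer to $U$, and put $\widehat L_n=n^{-1}\sum_{t\le n}U_t^2$. For $0<\eps<1$, let $\tau_\eps$ be the first power of two $n\ge1/\eps$ with $M_n\le\eps$. It is finite almost surely by Lemma \ref{l:vhat}(c), and it is nonincreasing in $\eps$.

Suppose first that we know an integer $S\ge\max(1,K^2\E Y_0^2)$. Then
\begin{equation}\label{e:away}
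\nu\{x:|\sin x|\le y\}\le Sy^2\qquad(y>0).
\end{equation}
For $a\in(0,1)$, let $N$ be the first power of two such that every closed arc of length $2/N$ has $\nu$-measure at most $a$. It exists because $\nu$ has no atoms. By (\ref{e:arcs}), $\Var\widehat L_N=2V_N\le CaS$. The maximal ergodic inequality, applied to consecutive blocks of length $N$, gives
\begin{equation}\label{e:max}
\PP\Big\{\sup_{m\ge1}|\widehat L_{mN}-L_\psi|>\delta\Big\}\le\frac{\sqrt{CaS}}\delta\le\frac\alpha3
\end{equation}
for a suitable $a=a(S,\delta,\alpha)$. We show that $\PP\{\tau_\eps<N\}\to0$ as $\eps\to0$, uniformly over all processes satisfying (\ref{e:away}).

Let $\eps\le\frac14\sqrt{a/S}$. Only the indices $j$ with $1/\eps\le2^j<N$ matter, and we may assume that there are some. By the minimality of $N$, there is a $\theta$ such that $I_j=[\theta-2^{-j},\theta+2^{-j}]$ satisfies $a<\nu(I_j)\le S$ for all these $j$. By (\ref{e:away}), $|\sin\theta|\ge3\eps$. So these arcs contain neither $0$ nor $\pi$.

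Write $U_t=\int e^{itx}\Phi(dx)$. On each open half circle between $0$ and $\pi$, the measure $\Phi$ has independent, circularly symmetric complex Gaussian increments. Hence $(\Phi(I_j))_j$ has the law of $(\mathsf B(\nu(I_j)))_j$, where $\mathsf B$ is a planar Brownian motion with $\E|\mathsf B(t)|^2=t$. Following an idea of Gaposhkin \cite{Gaposhkin}, we compare $\Phi(I_j)$ with
\[
F_j=2^{-j}\sum_{t=1}^{2^j}U_te^{-it\theta}=\int D_{2^j}(x-\theta)\,\Phi(dx).
\]
Put $e_j=\E|F_j-\Phi(I_j)|^2$. By (\ref{e:dirichlet}), $\sum_j|D_{2^j}(x-\theta)-\mathbf 1_{I_j}(x)|^2\le C$ for every $x$. Thus $\sum_je_j\le CS$.

For $x\in I_j$ we have $|D_{2^j}(x-\theta)|\ge0.9$ and $|D_{2^j}(-x-\theta)|\le\eps/(|\sin\theta|-\eps)\le1/2$. Let $w$ be a complex number of modulus one. The contribution of $I_j\cup(-I_j)$ to ${\rm Re}(wF_j)$ is independent of the rest and equals
\[
{\rm Re}\int_{I_j}\Big(wD_{2^j}(x-\theta)+\overline{wD_{2^j}(-x-\theta)}\Big)\Phi(dx).
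\]
Its variance is at least $\frac12(0.4)^2a$. So the planar Gaussian vector $F_j$ has density at most $C/a$, and $\PP\{|F_j|\le\eps\}\le C\eps^2/a$.

If $\tau_\eps<N$, then $|F_j|\le\eps$ for one of our indices $j$. At most $CS/\eps$ of them have $e_j>\eps$. For the others,
\[
\sum_{j:\,e_j\le\eps}\PP\{|F_j-\Phi(I_j)|>\eps^{1/8}\}\le\sum_{j:\,e_j\le\eps}\frac{3e_j^2}{\sqrt\eps}\le CS\sqrt\eps .
\]
Altogether,
\[
\PP\{\tau_\eps<N\}\le\frac{CS\eps}a+CS\sqrt\eps+\PP\Big\{\min_{a\le t\le S}|\mathsf B(t)|\le\eps+\eps^{1/8}\Big\}.
\]
Planar Brownian motion almost surely does not return to the origin, so the right side tends to $0$ with $\eps$. Choose $\eps(S)$, nonincreasing in $S$, that makes it at most $\alpha/3$.

It remains to remove the knowledge of $S$. Put
\[
S_0=1+\lfloor K^2\E Y_0^2\rfloor,\qquad\widehat S=1+\lfloor9K^2Y_1^2/\alpha^2\rfloor .
\]
Then $\PP\{\widehat S<S_0\}\le\alpha/3$. Let $n=\tau_{\eps(\widehat S)}$, stop at time $n+k$, and report $\widehat L_n$. Take $a$ and $N$ as above with $S=S_0$. With probability at least $1-2\alpha/3$, we have $n\ge\tau_{\eps(S_0)}\ge N$, and then $n$ is a multiple of $N$. Together with (\ref{e:max}), this shows that the rule is a $(\delta,\alpha)$-rule. \qed

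\end{document}
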